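# The Horizon Spectra of Decentralized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to uniform approximation, how the optimal terminal reward of a fixed finite decentralized process with rational data can depend on the horizon. Let $v_T$ be the largest expected reward obtainable at step $T$. For every set $L$ of positive integers recognizable in nondeterministic time $2^{O(T)}$, and every $0<\varepsilon<1$, we construct one jointly observable two-agent process with $v_T=1$ for $T\in L$ and $v_T\le\varepsilon$ for all other $T$. No other sets arise in this way. In our process the actions affect only the reward, the states after the initial one are independent and uniform, and each observation depends on two consecutive states. Consequently, two passive observers can reproduce the terminal values of any decentralized control problem within $\varepsilon$, at all horizons simultaneously. We also show that the long-run average value need not exist, and that with a binary horizon the decentralized decision problems are complete for nondeterministic doubly exponential time, even for one fixed process.

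## 1 Introduction

A finite system under centralized control behaves regularly over long horizons. Its optimal average reward converges, even if the state is only partially observed (Rosenberg, Solan & Vieille, 2002). Much less is known about several cooperating agents with different information. Bernstein, Givan, Immerman and Zilberstein (2002) studied the decentralized partially observable Markov decision process (DEC-POMDP) and its jointly observable special case (DEC-MDP). They proved both NEXP-complete when the horizon is less than the number of states, and left tight bounds for arbitrary horizons open. Their hard instances grow with the computation being encoded, and the agents must repeatedly act on the state.

Suppose instead that the system is fixed and only the horizon varies. What can the optimal value do, and how much of its behavior is due to the agents' ability to control the system and signal through it?

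We answer these questions for the best expected reward $v_T$ at step $T$, in finite models with rational data and rewards in $[0,1]$. The uniform limits of the sequences $(v_T)$ are exactly the sequences whose lower bounds can be verified, to any fixed accuracy, in nondeterministic time $2^{O(T)}$ (Theorem 3). Control and signaling add nothing to this class. Every such sequence is approximated by a two-agent DEC-MDP in which the states after the initial one are independent and the actions affect only the reward. There is no change of time scale, and one process serves all horizons. We deduce that the optimal average reward can oscillate between almost 0 and 1, and we settle the arbitrary-horizon question for the two decentralized models.

Several earlier results are related. Rabinovich, Goldman and Rosenschein (2003) proved NEXP-hardness of approximation when the model is part of the input. Balaji et al. (2019) proved EXP-completeness of finding optimal actions in fully observable, centralized processes with binary horizons. Feige and Shamir (1992) showed that a finite-state verifier can check arbitrary computations with two provers, but it does so through a long exchange of messages. Gottesman and Irani (2013) gave a tiling problem that is hard when its only input is the grid size. The form of our characterization, and the word "spectrum," come from Jones and Selman (1974).

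The main difficulty is to obtain a constant gap from a fixed process that sends $O(T)$ bits and receives only one constant-length answer from each agent. Tiling reductions give an exponentially small gap. The proof systems of Babai, Fortnow and Lund (1991) and Arora et al. (1998) give a constant gap, but their verifiers need growing memory. We construct a proof system whose queries are computed by a fixed sliding window. To our knowledge, this construction and the characterization are new.

Section 2 collects the results that we use. Section 3 treats centralized models, and Section 4 defines the decentralized models and gives an upper bound. Section 5 contains the construction and the main theorems. Section 6 discusses their scope.

## 2 Computational Complexity

We write $L\in\mathrm{NTIME}(2^{O(T)})$ if a nondeterministic machine recognizes the positive integers $T\in L$ in time $2^{O(T)}$. The bound refers to $T$ itself, rather than its length. The class 2-NEXP consists of the languages recognizable in nondeterministic time $2^{2^{\mathrm{poly}(\ell)}}$ on inputs of length $\ell$. By padding, it has a complete language recognizable in nondeterministic time $O(2^{2^\ell})$.

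The *distance* between two functions is the fraction of arguments on which they differ. Random choices are uniform unless stated otherwise. We use five published results.

**Fact 1** (Fagin, 1974). Every polynomial-time property of ordered structures on $[n]=\{0,\dots,n-1\}$, $n\ge2$, with a fixed finite list of relation symbols, is defined by an existential second-order sentence.

**Fact 2** (Blum, Luby & Rubinfeld, 1993). If a map $h$ between finite $\mathbb F_2$-vector spaces violates $h(z+z')=h(z)+h(z')$ with probability $\eta$, then it is within distance $6\eta$ of a linear map. (The usual statement gives $2\eta$ for $\eta<1/6$.)

**Fact 3** (Friedl & Sudan, 1995, Theorem 13). There is a constant $c_0$ with the following property. Let $F$ be a finite field with $|F|\ge c_0d$, let $f:F^k\to F$, and let $Q_{x,y}$ be univariate polynomials of degree at most $d$. If
$$\Pr_{x,y,\lambda}[f(x+\lambda y)\ne Q_{x,y}(\lambda)]\le\eta\le1/16,$$
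then $f$ is within distance $2\eta$ of a polynomial of total degree at most $d$.

For $i\ne j$, let $E_{ij}(h)$ be the $3\times3$ identity matrix with an additional entry $h$ in position $(i,j)$. Let $\Sigma_0$ consist of the identity and the matrices $E_{ij}(1),E_{ij}(\xi)$ over $\mathbb F_2[\xi]$.

**Fact 4** (Kazhdan, 1967; see also Ershov & Jaikin-Zapirain, 2010, Theorem 1.1). The group $SL_3(\mathbb F_2[\xi])$, which is generated by $\Sigma_0$, has property (T). Hence there is $\kappa>0$ such that, in every finite quotient $G$, every set $Y$ with $|Y|\le|G|/2$ satisfies $|\Sigma_0Y|\ge(1+\kappa)|Y|$.

**Fact 5** (Raz, 1998; Holenstein, 2009). Consider a finite one-round two-prover game with a deterministic winning predicate, answer sets $A_1,A_2$, and value at most $1-\delta$. Its $k$-fold parallel repetition has value at most $(1-\delta^3/6000)^{k/\log(|A_1||A_2|)}$.

## 3 Centralized Models

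A *POMDP* has a finite state set $S$ with initial state $s_0$, finite action and observation sets, and rational tables $P,O,R$. At step $t=0,1,\dots$, the agent chooses an action $a_t$ as a function of its $t$ observations so far. The next state is drawn from $P(s_t,a_t,\cdot)$, the next observation is drawn from $O(s_t,a_t,s_{t+1},\cdot)$, and the reward is $R(s_t,a_t,s_{t+1})$. Rewards lie in $[0,1]$ unless stated otherwise.

**Definition:** The *terminal value* $v_T$ is the maximum, over policies, of the expected reward at step $T$. The *total value* $V_T$ is the maximum expected sum of the rewards at steps $0,\dots,T-1$.

A standard compactness argument restricts centralized terminal values.

**Proposition 1** *For every POMDP and $\varepsilon>0$, there is $p\ge1$ such that $|v_{T+p}-v_T|\le\varepsilon$ for all sufficiently large $T$.*

**Proof:** Let $W_T(b)$ be the terminal value from the initial distribution $b$. Each $W_T$ is a maximum of linear functions with coefficients in $[0,1]$, so these functions are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, $\|W_{t+p}-W_t\|_\infty\le\varepsilon$ for some $t$ and some $p\ge1$. The dynamic programming operator takes $W_T$ to $W_{T+1}$ and does not increase sup-norm distances. The inequality therefore holds at all later times. □

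In particular, no POMDP has $v_T\ge2/3$ at the squares and $v_T\le1/3$ elsewhere.

## 4 Decentralized Models

In a *DEC-POMDP*, actions and observations are tuples with one component per agent. Each agent chooses its action from its own observation history. The process is a *DEC-MDP* if the current tuple of observations determines the current state. The decision problem of Bernstein et al. asks whether $V_T$ reaches a given rational threshold, with arbitrary rational rewards allowed.

**Definition:** A process is *passive i.i.d.* if every transition leads to a uniformly random state of $S\setminus\{s_0\}$ and the table $O$ does not depend on the actions.

In such a process the steps can be optimized separately, so $V_T=\sum_{t<T}v_t$. An observation may still depend on both ends of a transition. If it depended only on the new state, the past would be useless and $v_T$ would be constant for $T\ge1$.

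**Definition:** A process *realizes* $L$ with error $\varepsilon<1$ if $v_T=1$ for $T\in L$ and $v_T\le\varepsilon$ for every other $T\ge1$. We then call $L$ a *spectrum*.

**Theorem 1** *For every fixed DEC-POMDP and rational $p$, the sets $\{T:v_T\ge p\}$ and $\{T:V_T\ge pT\}$ are in $\mathrm{NTIME}(2^{O(T)})$. In particular, so is every spectrum. The decision problem with the model as input and $T$ in binary is in 2-NEXP.*

**Proof:** Guess a joint policy and evaluate it exactly by summing over trajectories. For a model of description length $\ell$, this takes time $2^{O(T\,\mathrm{poly}(\ell))}$. □

## 5 Every Set in $\mathrm{NTIME}(2^{O(T)})$ Is a Spectrum

Fix $L\in\mathrm{NTIME}(2^{O(T)})$. Constants below may depend on $L$, but never on $T$. We first express membership in $L$ by tiling, then outline the reduction, present it formally, and prove it correct. The main theorems appear at the end of the section.

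### 5.1 The Tiling Problem

The standard encoding of computations gives a fixed tile set and an integer $c$ with the following property. We have $T\in L$ if and only if the square of side $2^{cT}$ has a tiling in which adjacent tiles are compatible, the first row encodes the initial configuration on input $1^T$, and the last row begins with an accepting tile.

Let $a$ be the least positive integer such that $2^a$ is at least $T$ and at least the number of tiles. Put $H=\{0,1\}^a$ and $m=\lceil2cT/a\rceil$. Name cells by elements of $H^m$ and tiles by elements of $H$. Adjacency of cells and comparison with a constant have polynomial-size Boolean formulas. We can therefore construct, in time polynomial in $T$, a formula $\mathrm{Bad}_T$ such that $T\in L$ if and only if some $g:H^m\to H$ satisfies
$$\mathrm{Bad}_T(x',x'',g(x'),g(x''))=0\qquad\text{for all }x',x''\in H^m.\tag{1}$$

Let $\Delta$ be $|H|$ times the size of this formula, and put $d=\Delta m|H|$. Let $F$ be the smallest field of characteristic two with $|F|\ge\max(c_0,4\Delta)\,d$, and regard $H$ as a subset of $F$. Each bit of an element of $H$ is given by a univariate polynomial of degree less than $|H|$. Replace conjunction by multiplication and negation by addition of 1. This extends $\mathrm{Bad}_T$ to a polynomial $\Psi$ of degree at most $\Delta$ that can be evaluated in polynomial time.

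Since $|F|$ is polynomial in $T$, we have $\log|F|=O(a)$. Thus $X=F^{2m}$ has dimension $O(T)$ over $\mathbb F_2$.

### 5.2 Overview of the Reduction

The reduction has four stages.

**Shift Test.** We check (1) by reading a table at translates of a random point of $X$. This is an algebraic test in the style of Babai et al. (1991), with the vanishing certificates of Ben-Sasson and Sudan (2008).

**Routing.** A sliding window cannot compute the required translations. We embed them in a matrix group whose generators it can compute, and pass table entries along redundant paths. Routing was used in proof systems by Dinur and Meir (2011), and fault-tolerant routing by Bafna et al. (2025). Our paths form series-parallel networks, in the spirit of Moore and Shannon (1956). They exploit commuting left and right multiplications, as do the codes of Dinur et al. (2022).

**Encoding.** We replace each long answer by the table of a multilinear form. This is proof composition with a Hadamard-type code (Arora & Safra, 1998; Arora et al., 1998). Fact 1 lets us carry it out with a sliding window and without lengthening the input.

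**The Process.** We generate the queries from independent states. A random permutation, of which the agents see only the changes, hides which query is being checked.

### 5.3 Overview of the Correctness Proof

If $T\in L$, a tiling supplies answers that pass every stage with certainty. If $T\notin L$, we prove the following claims, each with a positive constant independent of $T$.

**Claim 1.** The shift test rejects a constant fraction of the time, unless a constant fraction of the values reported to it are wrong.

**Claim 2.** The routing verifier rejects every proof with constant probability.

**Claim 3.** The same holds after the answers are encoded as bits.

**Claim 4.** Every joint policy in the process loses with constant probability at step $T$.

We then make the process jointly observable and amplify the gap.

### 5.4 Formal Presentation of the Reduction

#### 5.4.1 The Shift Test

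Write $x=(x',x'')\in X$ and $Z(z)=\prod_{h\in H}(z+h)$. The test concerns a table $f:X\to F^{5m+2}$ with components $g_1,g_2,p_i,q_i,q_i'$. These should satisfy, at every $x$,
$$
\begin{aligned}
g_1+g_2&=\sum_{i=1}^{m}p_i\,(x_i'+x_i''),\\
Z(g_1)&=\sum_{i=1}^{2m}q_i\,Z(x_i),\\
\Psi(x,g_1,g_2)&=\sum_{i=1}^{2m}q_i'\,Z(x_i).
\end{aligned}\tag{2}
$$

Let $J$ consist of $F$ and three further indices $\alpha,\beta,\gamma$. A *random index* is each of $\alpha,\beta,\gamma$ with probability $1/4$, and otherwise is uniform in $F$. For $y=(y',y'')\in X$, define the shifts
$$h_\lambda(y)=\lambda y\ \ (\lambda\in F),\qquad h_\alpha(y)=0,\qquad h_\beta(y)=(0,y''),\qquad h_\gamma(y)=(y',0).$$

The test receives $x$, $y$, and a *report* $c_j$ of $f(x+h_j(y))$ for each $j\in J$. It accepts if the following hold.

1. Every component of $\lambda\mapsto c_\lambda$ is a polynomial of degree at most $d$.
2. The report $c_\alpha$ satisfies (2) at $x$.
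3. The reports $c_\alpha,c_\beta$ have the same $g_1$ component, and $c_\alpha,c_\gamma$ have the same $g_2$ component.

#### 5.4.2 The Routing Verifier

**Definition:** A *track* is a vector in $\mathbb F_2^n$, indexed by $[n]$. A *window map* of width $\rho$ takes a fixed number of tracks to a fixed number of tracks. Its output at position $i$ is a fixed function of its input at positions $i-\rho,\dots,i$, with blanks at negative positions. It is *balanced* if uniform input gives uniform output for every $n$.

**Definition:** A *window verifier* draws a fixed number of random tracks $r$ and makes a fixed list of queries. Each query reads a specified table at $\Phi(r)$, for a balanced window map $\Phi$. A *proof* is a choice of all the tables.

By Fact 4, some fixed power $\Sigma$ of $\Sigma_0$ satisfies
$$|\Sigma Y|\ge\min(4|Y|,\ |G|/2)\tag{3}$$
for every subset $Y$ of every finite quotient $G$. The set $\Sigma$ contains $\Sigma_0$ and is closed under inverses. Let $\rho\ge1$ bound the degrees of its entries. Choose an integer $C\ge\max(\rho,2)$ such that $\dim_{\mathbb F_2}X\le CT$ for all $T\ge1$, and put $n=CT$.

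Identify tracks with elements of $\Lambda=\mathbb F_2[\xi]/(\xi^n)$. Identify $X$, additively, with the span of the first $\dim_{\mathbb F_2}X$ monomials. Nine tracks form a matrix $u$ over $\Lambda$. The *moves* are the maps $u\mapsto\sigma u$ and $u\mapsto u\sigma$ for $\sigma\in\Sigma$. They are bijective window maps of width $\rho$.

If $u$ is invertible, let $i$ be the first row for which $u_{i1}$ is a unit, and let $x(u)$ be the truncation of $u_{i2}/u_{i1}$ to $X$. Then
$$x(uE_{12}(h))=x(u)+h\qquad(h\in X).\tag{4}$$

We can write $E_{12}(h)$, in polynomial time, as a word over $\Sigma_0$. Indeed, for distinct $i,j,k$,
$$E_{ij}(h_0+\xi^lh_1)=E_{ij}(h_0)\big(E_{ik}(\xi^l)E_{kj}(h_1)\big)^2.$$
Halving the degree recursively gives length at most $2\cdot5^{\lceil\log_2n\rceil}$. Pad the word with identities so that its length is a power of two. We write $[w]$ for the product of a word $w$.

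**Definition:** The *network* $N(w)$ is a directed graph with a source, a sink, and edges labeled by moves.

- If $w$ is one letter $\sigma$, it is one edge labeled $u\mapsto u\sigma$.
- Otherwise, split $w$ into halves $w',w''$. Join the source to the sink by one branch for each $\sigma\in\Sigma$. The branch consists, in series, of an edge $u\mapsto\sigma u$, a copy of $N(w')$, a copy of $N(w'')$, and an edge $u\mapsto\sigma^{-1}u$.

A word of length $2^k$ gives at most $(4|\Sigma|)^k$ edges, which is polynomial in its length. By induction, the moves on every source–sink path compose to $u\mapsto u[w]$.

The *routing verifier* draws a matrix $u$ and a track $y$. Whenever $y$ is used in the shift test, it is truncated to $X$. Let $N_j(y)$ be the network of our word for $E_{12}(h_j(y))$. The proof has two tables. The entry $f(u)$ lies in $F^{5m+2}$. The entry $Q(u,y)$ lists a value $Q(u,y)_{j,b}\in F^{5m+2}$ for each $j\in J$ and each node $b$ of $N_j(y)$.

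The verifier reads $f(u)$, $Q(u,y)$, and $Q(\phi(u),y)$ for every move $\phi$. It accepts if $u$ is not invertible. Otherwise it checks three conditions.

- **Edges:** $Q(u,y)_{j,b}=Q(\phi(u),y)_{j,b'}$ for every $j$ and every edge $b\to b'$ of $N_j(y)$ labeled $\phi$.
- **Sinks:** $Q(u,y)_{j,\mathrm{sink}}=f(u)$ for every $j$.
- **Sources:** The shift test accepts $x(u)$, $y$, and the reports $Q(u,y)_{j,\mathrm{source}}$.

This is a window verifier. Its answer lengths and decision time are polynomial in $n$.

#### 5.4.3 The Bit Verifier

Regard each answer as a relation of some fixed arity on $[n]$. A relation $a:[n]^e\to\mathbb F_2$ corresponds to the multilinear form
$$\hat a(z_1,\dots,z_e)=\sum_{i_1,\dots,i_e}a(i_1,\dots,i_e)\,(z_1)_{i_1}\cdots(z_e)_{i_e}.$$
We allow $e=0$, and we take a relation to be zero when an argument is at least $n$.

Each *basic constraint* on the left below is equivalent to the identity on its right. Bars denote tuples, $\pi$ permutes arguments, and $r$ is one of the routing verifier's random tracks. The track $e_0$ is $(1,0,\dots,0)$, and $\wedge$ is the positionwise product.

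| Constraint | Identity |
|---|---|
| $c(\bar i)=a(\bar i)+b(\bar i)$ | $\hat c(\bar z)=\hat a(\bar z)+\hat b(\bar z)$ |
| $c(\bar i,\bar j)=a(\bar i)\,b(\bar j)$ | $\hat c(\bar z,\bar z')=\hat a(\bar z)\,\hat b(\bar z')$ |
| $c(\bar i)=a(\pi\bar i)$ | $\hat c(\bar z)=\hat a(\pi\bar z)$ |
| $c(i,\bar j)=a(i+1,\bar j)$ | $\hat c(z,\bar z)=\hat a(\xi z,\bar z)$ |
| $c(\bar j)=a(0,\bar j)$ | $\hat c(\bar z)=\hat a(e_0,\bar z)$ |
| $c(i)=a(i)\,r_i$ | $\hat c(z)=\hat a(r\wedge z)$ |
| $c(i)=1$ | $\hat c(z+\xi z)=z_{n-1}$ |

For the last row, note that $\hat c(z+\xi z)=\sum_i z_i\,(c(i)+c(i+1))$. All arguments on the right are window maps of width one. The next lemma is proved in Appendix A.

**Lemma 1** *There is a finite system of basic constraints, independent of $T$, on the answers and some auxiliary relations. It can be satisfied by a choice of the auxiliary relations if and only if the routing verifier accepts.*

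The *bit verifier* has tables of bits. For each routing table $A$, it has a table $\tilde A(q,\bar z)$, intended to hold the form of $A(q)$. For each auxiliary relation, it has a table $\tilde a(r,\bar z)$, where $r$ now denotes all ten routing tracks. Once $r$ is drawn, every relation $a$ in Lemma 1 is represented by a function $\tilde a(\bar z)$, obtained by fixing the first argument of its table to the appropriate query or to $r$.

Using fresh random tracks, the verifier makes two kinds of checks.

- For every such function and every argument position, it checks
$$\tilde a(\dots,z+z',\dots)=\tilde a(\dots,z,\dots)+\tilde a(\dots,z',\dots).$$
- It checks each identity of the system at random arguments. To evaluate $\hat a(w_1,\dots,w_e)$, it draws further tracks $z_1',\dots,z_e'$ and uses
$$\sum_{\omega\in\{0,1\}^e}\tilde a(z_1'+\omega_1w_1,\dots,z_e'+\omega_ew_e).\tag{5}$$

If $\tilde a=\hat a$, then (5) equals the desired value. Every query is balanced and has width at most $\rho$. The decision is a fixed Boolean function of the answer bits and the last bits of the random tracks.

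#### 5.4.4 The Process

Suppose that the bit verifier draws $k$ tracks and makes queries $\Phi_1,\dots,\Phi_b$. We define $K=b+2$ *channels*. Each has its own $2k$ hidden random tracks and shows $k$ tracks to each agent.

- Channel $\ell\in\{1,\dots,b\}$ shows $r$ to agent 1. It shows $\Phi_\ell(r)$, padded with independent tracks, to agent 2.
- Channel *same* shows the same random tracks to both agents.
- Channel *independent* shows them independent random tracks.

Each agent's view of each channel is uniform, because the queries are balanced.

**States.** A state other than $s_0$ consists of $C$ bits for each hidden track and a bijection $\theta$ from the *slots* $1,\dots,K$ to the channels. Every transition draws such a state uniformly. We regard $s_t$ as holding positions $(t-1)C,\dots,tC-1$ of the hidden tracks.

**Observations.** On entering $s_t$, each agent sees in slot $i$ these $C$ positions of its view of channel $\theta_t(i)$. For $t\ge2$, both also see $\theta_{t-1}^{-1}\theta_t$. Since $C\ge\rho$, the observations are fixed functions of $(s_{t-1},s_t)$, with $s_0$ supplying the blanks.

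**Actions.** An action has one *answer bit* for each query and one *table bit* for each table of the bit verifier.

**Rewards.** The reward at $s_0$ is 0. At any other state it is 1 in the following cases, and 0 otherwise.

- $\theta(1)$ is *independent*.
- $\theta(1)$ is *same*, and the two actions are equal.
- $\theta(1)=\ell$, the verifier accepts agent 1's answer bits, and the $\ell$th of them equals agent 2's bit for the table read by query $\ell$. The last track bits needed for the decision are taken from channel $\ell$ in the current state.

Call this passive i.i.d. process $M_0$. Its description does not depend on $T$.

At step $T$, an agent can compute every $\theta_t^{-1}\theta_T$. It can therefore rearrange its history so that slot $i$ contains its entire view of channel $\theta_T(i)$, of length $n=CT$. Its history is equivalent to these rearranged slots together with the increments $\theta_{t-1}^{-1}\theta_t$. The increments, $\theta_T$, and the hidden tracks are mutually independent. From now on, "slot" refers to this rearrangement.

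### 5.5 Formal Correctness Argument

**Lemma 2** *If $T\in L$, then $v_T(M_0)=1$.*

**Proof:** Extend a solution $g$ of (1) to a polynomial of degree less than $|H|$ in each variable. Put $g_1(x)=g(x')$ and $g_2(x)=g(x'')$. Division by the polynomials $x_i'+x_i''$ and $Z(x_i)$ supplies the other components in (2), all of degree at most $d$. Call the resulting table $f_0$. Correct reports from $f_0$ always pass the shift test.

For invertible $u$, put $f(u)=f_0(x(u))$. Every node $b$ of $N_j(y)$ lies on a source–sink path, and moves are bijections. Hence all paths from $b$ to the sink compose to the same map $\phi_b$. Put $Q(u,y)_{j,b}=f(\phi_b(u))$. The edge and sink checks pass, and the source check passes by (4).

By Lemma 1, the corresponding forms give a proof that the bit verifier always accepts. Let both agents use it as follows. On seeing $r$ in slot 1, an agent gives the proof's answers to the queries $\Phi_\ell(r)$. For each table, it gives the entry addressed by the initial tracks of $r$. The reward is always 1. □

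For the four claims, assume that $T\notin L$.

#### 5.5.1 Proof of Claim 1

**Lemma 3 (Claim 1)** *For every table $f$ and all report functions $c_j(x,y)$,*
$$\Pr_{x,y}[\text{the shift test rejects}]+\Pr_{x,y,j}[c_j(x,y)\ne f(x+h_j(y))]\ge1/200.$$

**Proof:** Suppose that the sum is less than $\eta=1/200$. Each of $c_\alpha,c_\beta,c_\gamma$ is wrong with probability less than $4\eta$, and so is $c_\lambda$ for a random $\lambda\in F$. The line reports thus give polynomials of degree at most $d$ that agree with $f(x+\lambda y)$ except with probability $5\eta$. (Use the zero polynomial when the test rejects.)

For a set $I$ of components, let $f_I$ be their sum. By Fact 3, $f_I$ is within distance $10\eta$ of a polynomial $f_I^*$ of degree at most $d$. The polynomials $f_{I\triangle I'}^*$ and $f_I^*+f_{I'}^*$ agree on a fraction at least $1-30\eta>d/|F|$ of $X$. They are equal by the Schwartz–Zippel lemma. Hence each $f_I^*$ is the corresponding sum of components of a single polynomial map $f^*$. At a point where $f\ne f^*$, half of all sets $I$ have $f_I\ne f_I^*$. The distance from $f$ to $f^*$ is therefore at most $20\eta$.

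With probability at least $1-\eta-3(4\eta+20\eta)>1/2$, the test accepts and $c_\alpha,c_\beta,c_\gamma$ are the corresponding values of $f^*$. On this event, $f^*$ satisfies (2) and
$$g_1(x)=g_1(x+(0,y'')),\qquad g_2(x)=g_2(x+(y',0)).$$
These equations have degree at most $2\Delta d\le|F|/2$, so they hold identically.

Thus $g_1$ depends only on $x'$, and $g_2$ only on $x''$. Setting $x'=x''$ in the first equation of (2) shows that they are the same function $g$. The second equation gives $g(H^m)\subseteq H$, and the third gives (1). This contradicts $T\notin L$. □

#### 5.5.2 Proof of Claim 2

The next lemma shows that errors do not accumulate with the length of a route. Let $U$ be the set of matrices over $\Lambda$ with a given unit determinant, and let $\mu$ be its uniform measure. Since $\Lambda$ is a local ring, $SL_3(\Lambda)$ is generated by elementary matrices, so it is a quotient of $SL_3(\mathbb F_2[\xi])$. It acts simply transitively on $U$ from the left. Thus (3) applies to subsets of $U$. Every move permutes $U$.

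**Lemma 4** *Let $B\subseteq U$, and let $w$ be any word over $\Sigma$ whose length is a power of two. For all but a fraction $14\mu(B)$ of the matrices $u\in U$, some source–sink path of $N(w)$, started at $u$, visits no matrix in $B$.*

**Proof:** Put $\delta=\mu(B)$. We may assume $\delta<1/14$. Let $D(w)$ be the set of $u$ from which every source–sink path visits $B$ before its final node. We prove by induction that $\mu(D(w))\le3\delta$.

For one letter, $D(w)=B$. For $w=w'w''$, put
$$W=D(w')\ \cup\ D(w'')[w']^{-1}\ \cup\ B[w]^{-1}.$$
Then $\mu(W)\le7\delta<1/2$. The branch indexed by $\sigma$ passes through
$$u,\qquad \sigma u,\qquad \sigma u[w'],\qquad \sigma u[w],\qquad u[w].$$
If $u\notin B$ and $\sigma u\notin W$, this branch contains a path that avoids $B$ before its final node. The same set $W$ serves every branch. Consequently,
$$D(w)\subseteq B\cup Y,\qquad\text{where }Y=\{u:\Sigma u\subseteq W\}.$$
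Since $\Sigma Y\subseteq W$, inequality (3) gives $\mu(Y)\le7\delta/4$. Hence $\mu(D(w))\le3\delta$.

Requiring also that $u[w]\notin B$ excludes a further fraction at most $\delta$. □

**Lemma 5 (Claim 2)** *The routing verifier rejects every proof with probability at least $10^{-4}$.*

**Proof:** Let $\delta$ be the rejection probability given that $u$ is invertible. Fix $y$ and a determinant class $U$, and let $B$ be the set of rejected $u\in U$. If a path of $N_j(y)$ from $u$ avoids $B$, the edge and sink checks give
$$Q(u,y)_{j,\mathrm{source}}=f\big(uE_{12}(h_j(y))\big).$$
By Lemma 4 and averaging, this equation fails with probability at most $14\delta$ for each $j$.

Partition the invertible matrices into the orbits $\{uE_{12}(h):h\in X\}$. By (4), the map $x(\cdot)$ identifies each orbit with $X$ and identifies these multiplications with shifts. For some orbit and some setting of the unused bits of $y$, we obtain a table and reports for which the sum in Lemma 3 is at most $15\delta$. Thus $\delta\ge1/3000$. A random $u$ is invertible with probability $21/64$, which gives the stated bound. □

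#### 5.5.3 Proof of Claim 3

A nonzero $e$-linear form over $\mathbb F_2$ is nonzero with probability at least $2^{-e}$, by induction on $e$. We also need the following standard fact, proved in Appendix B.

**Lemma 6** *If the failure probabilities of the $e$ linearity checks on a function of $e$ tracks sum to $\eta$, then the function is within distance $C_e\eta$ of a multilinear form. Here $C_e$ depends only on $e$.*

**Lemma 7 (Claim 3)** *The bit verifier rejects every proof with probability at least a constant $\delta_1>0$.*

**Proof:** Define a routing proof by letting $A(q)$ be the relation whose form is nearest to $\tilde A(q,\cdot)$, with ties broken by a fixed rule. Decode the auxiliary tables in the same way.

Fix $r$, and let $\eta$ be the conditional rejection probability. By Lemma 6, every function used at $r$ is within distance $O(\eta)$ of its decoded form. Each argument in (5) is uniform, so (5) gives the value of that form except with probability $O(\eta)$. The decoded forms therefore violate each identity with probability $O(\eta)$.

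The difference between the two sides of an identity is a multilinear form of bounded arity. Hence there is a constant $\eta_0>0$ such that $\eta<\eta_0$ forces every identity to hold exactly. In that case the routing verifier accepts $r$, by Lemma 1. By Lemma 5, we may take $\delta_1=10^{-4}\eta_0$. □

#### 5.5.4 Proof of Claim 4 and the Main Theorems

**Lemma 8 (Claim 4)** *We have $v_T(M_0)\le1-\delta_2$, where $\delta_2=\delta_1/(b(4K+1)K!)$.*

**Proof:** Suppose that a joint policy loses with probability $\delta$. Fix the increments so that the conditional losing probability is at most $\delta$. Each action is now a function of the agent's $K$ slots. Given any value of $\theta_T$, the losing probability is at most $\eta=K!\,\delta$, and each agent's slots are independent and uniform.

For $j\ge2$, choose $\theta_T$ with *same* in slot 1 and *independent* in slot $j$. Resampling one agent's slot $j$ does not change the joint distribution of the views. Both before and after resampling, that agent's action equals the other's except with probability $\eta$. Thus resampling changes its action with probability at most $2\eta$. This is a statement about one function on uniform input, so it holds for every $\theta_T$.

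Resampling slots $2,\dots,K$ one at a time changes an agent's action with probability at most $2K\eta$. Hence, if slot 1 carries channel $\ell$ and both agents fill their other slots with private samples, they lose with probability at most $(4K+1)\eta$.

Draw agent 2's private samples and one supply of padding tracks. Its table bits now define a proof for the bit verifier. Draw $r$ and agent 1's private samples, and consider all $b$ queries together. Except with probability $b(4K+1)\eta$, agent 1's answer bits are accepted and all agree with this proof. Some fixed proof is therefore rejected with at most that probability. Lemma 7 gives $\delta\ge\delta_2$. □

It remains to make the state jointly observable without helping the agents. The next lemma is proved in Appendix C.

**Lemma 9** *For every two-agent passive i.i.d. process $M$ and every $\eta>0$, there is a passive i.i.d. DEC-MDP $M'$ with the same states, actions and rewards such that $v_T(M)\le v_T(M')\le v_T(M)+\eta$ for all $T$.*

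**Theorem 2** *For every $L\in\mathrm{NTIME}(2^{O(T)})$ and $0<\varepsilon<1$, some two-agent passive i.i.d. DEC-MDP with rewards in $\{0,1\}$ realizes $L$ with error $\varepsilon$. Thus the spectra are exactly the sets in $\mathrm{NTIME}(2^{O(T)})$.*

**Proof:** Apply Lemma 9 to $M_0$ with $\eta=\delta_2/2$. By Lemmas 2 and 8, the new terminal value is 1 on $L$ and at most $1-\delta_2/2$ elsewhere.

For each $T$, step $T$ is a two-prover game whose questions are the observation histories. Its predicate is deterministic, because the last observations determine $s_T$. Its answer sets do not depend on $T$. Run independent copies of the process, and give reward 1 when every copy does. By Fact 5, a number of copies independent of $T$ reduces the value off $L$ to at most $\varepsilon$. The product is again a passive i.i.d. DEC-MDP. The converse is Theorem 1. □

**Theorem 3** *For a sequence $(a_T)_{T\ge1}$ in $[0,1]$, the following are equivalent. All processes have rational data and rewards in $[0,1]$.*

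1. *For every $\varepsilon>0$, some DEC-POMDP, with any number of agents, has $|v_T-a_T|\le\varepsilon$ for all $T\ge1$.*
2. *For every $\varepsilon>0$, some two-agent passive i.i.d. DEC-MDP has $|v_T-a_T|\le\varepsilon$ for all $T\ge1$.*
3. *For all rationals $p<q$, some set in $\mathrm{NTIME}(2^{O(T)})$ contains every $T$ with $a_T\ge q$ and no $T$ with $a_T\le p$.*

**Proof:** Clearly 2 implies 1. Given 1, take $\varepsilon<(q-p)/2$. The set $\{T:v_T\ge(p+q)/2\}$ proves 3, by Theorem 1.

Given 3, fix $N\ge2$. For $j=1,\dots,N$, let $L_j$ be a set supplied for $p=(j-1)/N$ and $q=j/N$. The number of these sets containing $T$ differs from $Na_T$ by at most 1. Realize each $L_j$ with error $1/N$, run the processes independently, and average their rewards. The terminal value is the average of their terminal values, because the observations of other components are independent randomness that can be fixed. It is therefore within $2/N$ of $a_T$. □

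Theorems 1 and 3 show that control can be eliminated in the following sense.

**Corollary 1** *For every DEC-POMDP $M$ with rewards in $[0,1]$ and every $\varepsilon>0$, some two-agent passive i.i.d. DEC-MDP $M'$ satisfies $|v_T(M')-v_T(M)|\le\varepsilon$ for all $T\ge1$. The same holds with $V_T(M)/T$ in place of $v_T(M)$.*

**Corollary 2** *For every $\varepsilon>0$, some two-agent passive i.i.d. DEC-MDP with rewards in $\{0,1\}$ has $\limsup V_T/T=1$ and $\liminf V_T/T\le\varepsilon$.*

**Proof:** Realize the union of the intervals $[j!,(j+1)!)$ over even $j\ge2$. Evaluate $V_T=\sum_{t<T}v_t$ at $T=(j+1)!$ for even and for odd $j$. □

**Corollary 3** *With the horizon in binary, the DEC-MDP and DEC-POMDP decision problems are 2-NEXP-complete for every fixed number of agents at least two. For every $0<\varepsilon<1$, there is one two-agent DEC-MDP, with rewards in $\{-1,0,1\}$, for which distinguishing $V_T=1$ from $V_T\le\varepsilon$ is 2-NEXP-hard when $T$ is the only input.*

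**Proof:** Membership is Theorem 1. Take a 2-NEXP-complete language recognizable in nondeterministic time $O(2^{2^\ell})$. Let $L$ contain the integers whose binary expansion is a 1 followed by a word of this language. Then $L\in\mathrm{NTIME}(2^{O(T)})$. Let $M$ realize it as in Theorem 2.

Form a new process whose state stores both agents' current observations, previous observations, and previous actions in $M$, with blanks initially. The current observations determine the state of $M$, so this defines a Markov process. Show each agent its own three entries. The process is jointly observable, and neither agent learns anything new. Pay the current reward of $M$ minus its previous reward. The sum telescopes, so the new total value $V_{T+1}$ equals $v_T(M)$. Further agents can be given one action and one observation each. □

## 6 Discussion

Proposition 1 and Theorem 2 separate centralized from decentralized control without any complexity assumption. Centralized terminal values eventually almost repeat. Decentralized terminal values can single out the squares, the primes, or any other set allowed by exhaustive policy search. By Corollary 1, this behavior is already present when the agents only have to coordinate one decision from what they have seen. By Corollary 2, no mixing assumption on the state process alone can guarantee a long-run value in this model, since the states in our example are independent.

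The results have limits. The processes are finite but very large, and they depend on $\varepsilon$. Their observation tables contain zeros that the proof relies on, and we make no claim for sensors with additional independent noise. Corollary 1 compares values and does not identify the policies of the two processes. Finally, we have not determined the complexity of the exact centralized POMDP problem with a binary horizon.

## A Proof of Lemma 1

By Fact 1, acceptance is expressed by an existential second-order sentence in the answers, the tracks, and the order on $[n]$. Make its quantified relations auxiliary variables. We show that the relation defined by each first-order subformula can be forced by basic constraints that always have a solution. Nested expressions are handled by naming their intermediate values.

**Constants, tracks and negation.** The unary constant 1, products, and restriction at 0 give the constant 1 in every arity. They also let us add unused arguments. Addition gives negation. The constraint involving $r$, applied to the constant 1, gives the tracks.

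**Identification of arguments.** Given $a(i,i',\bar j)$, impose
$$W(0,i,i',\bar j)=a(i,i',\bar j),\qquad W(l+1,i,i',\bar j)=W(l,i+1,i'+1,\bar j).$$
With our convention for arguments out of range, the unique solution is $W(l,i,i',\bar j)=a(i+l,i'+l,\bar j)$. Hence $W(l,0,0,\bar j)=a(l,l,\bar j)$.

**Connectives.** A product followed by identifications gives conjunction, and therefore disjunction.

**Quantifiers.** The equation $c(i,\bar j)=a(i,\bar j)\vee c(i+1,\bar j)$ has a unique solution. Its restriction $c(0,\bar j)$ is $\exists i\,a(i,\bar j)$.

**Order.** Shifting the constant 1 and negating gives the relation $\mathrm{last}(i)$, which holds only at $n-1$. The unique solution of
$$\mathrm{less}(i,j)=\big(\neg\mathrm{last}(i)\wedge\mathrm{last}(j)\big)\vee\mathrm{less}(i+1,j+1)$$
is the order on $[n]$. Equality is definable from it.

Finally, require the value of the first-order sentence to equal the constant 1. □

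## B Proof of Lemma 6

Take $C_0=0$. For $e\ge1$, let $g_z$ be a nearest $(e-1)$-linear form to $f(z,\cdot)$. By induction, the average distance between them is at most $C_{e-1}\eta$. The check in the first argument then gives
$$\Pr_{z,z',\bar w}[g_{z+z'}(\bar w)\ne g_z(\bar w)+g_{z'}(\bar w)]\le(3C_{e-1}+1)\eta.$$
Thus $g_{z+z'}\ne g_z+g_{z'}$ with probability at most $2^{e-1}(3C_{e-1}+1)\eta$. Apply Fact 2 to $z\mapsto g_z$. A linear map into the space of $(e-1)$-linear forms is an $e$-linear form, so $C_e=C_{e-1}+6\cdot2^{e-1}(3C_{e-1}+1)$ suffices. □

## C Proof of Lemma 9

The argument is an instance of the tensorization of maximal correlation (Witsenhausen, 1975). Choose an odd prime $q\ge|S|$, and regard states as elements of $\mathbb F_q$. On entering state $s$, draw fresh $\alpha,\beta,z\in\mathbb F_q$. Add $(\alpha,\beta)$ to agent 1's observation and $(\alpha+z,\ \beta+z^2+s)$ to agent 2's. The two additions determine $s$. Since they can be ignored, the value does not decrease.

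Fix a joint policy, and condition on the states and the original observations. The added histories have the form $Y$ and $Y+W$, where $Y$ is uniform in $(\mathbb F_q^2)^T$ and $W$ is independent of $Y$. The coordinates of $W$ are independent and have the form $(z,z^2+s_t)$. By the quadratic Gauss sum, every nontrivial character has expectation of modulus at most $q^{-1/2}$ on one coordinate. The same bound therefore holds on $W$, for every $T$.

Write $\mu$ for uniform measure. Parseval's identity and the Cauchy–Schwarz inequality give, for all sets $E,E'$,
$$\big|\Pr[Y\in E,\ Y+W\in E']-\mu(E)\mu(E')\big|\le q^{-1/2}.$$
Apply this to the sets on which the agents choose each pair of actions at step $T$. Replacing the added histories by independent private randomness changes the expected reward by at most $|A_1||A_2|q^{-1/2}$. Private randomness cannot improve on $v_T(M)$. A sufficiently large $q$ proves the lemma. □
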